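# Random Rates of Convergence of Nonlinear Least Trimmed Squares under Flat-Topped Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic variance of least trimmed squares contains the reciprocal of a constant $C_\lambda$, which vanishes for uniform errors. This paper determines what the estimator does in that case. We consider smooth identified regression models with an intercept, a compact parameter space and i.i.d. regressors. The error density is symmetric, unimodal and constant beyond the trimming point, and it leaves that level by a jump or like a power. The estimator is then inconsistent, and the order of the error in the parameters other than the intercept is random. For uniform errors, this order is $n^{-1/2}$ with a limiting probability strictly between 0 and 1. Otherwise the error exceeds every negative power of $n$ if the derivatives of the regression function have an envelope with all moments, and it does not tend to zero if they are bounded. For linear regression with uniform errors and standard normal regressors, the two orders are $n^{-1/2}$ and $(\log n)^{-1/2}$. We find both limit laws and the probability of each.

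## 1 Introduction

Least trimmed squares (LTS), due to Rousseeuw (1985), fits a regression model to the fraction $\lambda$ of observations with the smallest squared residuals. Čížek (2001) studied its nonlinear version (NLTS) and obtained a normal limit with variance proportional to $C_\lambda^{-2}$, where

$$C_\lambda=\lambda-q\,\{f(-q)+f(q)\}.$$

Here $f$ is the error density and $q$ is the $\lambda$-quantile of the absolute errors. His normality theorem assumes $C_\lambda\neq0$, while his theorem on $\sqrt n$-consistency does not. The limit theorems of Butler (1982), Víšek (2006), Čížek (2006) and Zuo (2022) also require positive curvature at a unique population minimizer. Berenguer-Rico, Johansen and Nielsen (2023) work in a different model, in which a prescribed number of errors are outliers.

What happens when $C_\lambda=0$? The case is not exotic. For uniform errors, the usual model of rounding, $C_\lambda=0$ for every $\lambda<1$. It is elementary that the population intercept is then not unique. One might still expect the slopes to behave regularly, since a shifted intercept should not affect them.

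We show that the slopes have no single rate of convergence. Take linear regression with an intercept, standard normal regressors, errors uniform on $(-1,1)$ and $\lambda\in[\frac12,1)$. With a limiting probability $\Pi\in(0,1)$, the slope error is of exact order $n^{-1/2}$. With probability $1-\Pi$, it is of exact order $(\log n)^{-1/2}$. The number $\Pi$ depends only on $\lambda$, and $\Pi\le\frac12$ at $\lambda=\frac12$. A dichotomy of this kind holds for every nonlinear model and flat-topped density satisfying the assumptions of Section 3.2.

The mechanism is as follows. The window of retained errors can slide along the flat part of the density without changing the population objective, so sampling noise chooses its position. If the window stops in the interior, the slopes follow the noise until the observations of highest leverage are pushed off the flat part. If it stops at an edge, a positive fraction of the sample can restrain the slopes.

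Degenerate curvature is known to change the rates of other estimators. Examples are quantiles and $L_1$ regression (Smirnov, 1952; Knight, 1998), $k$-means (Radchenko, 2008) and Fréchet means (Eltzner and Huckemann, 2019). The closest precedent I know for a random rate is the sample median when the density vanishes at different orders on its two sides. The local analysis at an edge resembles the boundary asymptotics of Chernoff (1954). I know of no earlier limit theory for LTS regression at $C_\lambda=0$.

Section 2 defines the estimator. Sections 3.1–3.3 give the notation, assumptions and auxiliary lemmas. Section 3.4 finds the limit of the estimator, Section 3.5 proves the dichotomy, and Section 3.6 computes the slow rate in three models.

## 2 Definition of the estimator

Consider the model

$$y_i=h(x_i,\beta^0)+\varepsilon_i,\qquad h(x,\beta)=\mu+g(x,\theta),\qquad \beta=(\mu,\theta)\in B\subset\mathbb R\times\mathbb R^p,$$

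with $p\ge1$. Let $r_{[1]}^2(\beta)\le\dots\le r_{[n]}^2(\beta)$ be the ordered squares of the residuals $r_i(\beta)=y_i-h(x_i,\beta)$. Fix $\lambda\in[\frac12,1)$ and put $h_n=\lfloor\lambda n\rfloor$. The NLTS estimator $\hat\beta_n$ is any measurable minimizer over $B$ of

$$L_n(\beta)=\frac1n\sum_{i=1}^{h_n}r_{[i]}^2(\beta).$$

If $f$ is even and nonincreasing on $[0,\infty)$, then $C_\lambda=2\int_0^q\{f(t)-f(q)\}\,dt$. Thus $C_\lambda=0$ exactly when $f$ is constant on $(0,q]$. We study the case in which the flat part extends strictly beyond $q$. For a given $f$, this omits at most one value of $\lambda$ with $C_\lambda=0$.

## 3 Asymptotic behavior of NLTS at $C_\lambda=0$

### 3.1 Alternative definition of NLTS, notation

We use centered coordinates $\beta=(m,\delta)$, where $m=\mu-\mu^0$ and $\delta=\theta-\theta^0$. Put

$$u(x,\beta)=h(x,\beta)-h(x,\beta^0)=m+v(x,\delta),\qquad r(\beta)=\varepsilon-u(x,\beta).$$

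Dots denote derivatives in the parameter, and $z=\dot g(x,\theta^0)$.

The symbols $P$ and $\mathsf E$ refer to a fresh observation $(x,\varepsilon)$, with any estimate held fixed. Probabilities concerning the sample are written $\Pr$. The empirical measure is $P_n$, and $\mathbb G_n=\sqrt n(P_n-P)$.

Let $\rho_s(t)=\min(t^2,s^2)$, $\psi_s(t)=t\,I(|t|\le s)$ and $s_n(\beta)=|r_{[h_n]}(\beta)|$. Define

$$K_n(\beta,s)=P_n\rho_s(r(\beta))-(1-h_n/n)s^2 .$$

This function is concave in $s^2$, with supergradient $h_n/n-P_n(|r(\beta)|\le s)$. It is maximized at $s_n(\beta)$, where it equals $L_n(\beta)$. This is the usual variational formula for trimmed sums; compare Rockafellar and Uryasev (2000). Hence

$$0\le L_n(\beta)-K_n(\beta,s)\le |s_n^2(\beta)-s^2|\cdot\big|h_n/n-P_n(|r(\beta)|\le s)\big|. \tag{1}$$

### 3.2 Assumptions

The first group of assumptions concerns the errors, and the second concerns the regression function.

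**Assumptions D.**

**D1** The pairs $(x_i,\varepsilon_i)$ are i.i.d., and $x_i$ is independent of $\varepsilon_i$.

**D2** The error density $f$ is even and nonincreasing on $[0,\infty)$. It equals a constant $f_0$ on $(-a,a)$, where $a>q=\lambda/(2f_0)$. For some $\kappa>0$ and $\gamma\ge0$,

$$f_0-f(a+w)\sim\kappa w^\gamma\qquad\text{as } w\downarrow0.$$

Put $b=a-q$. Since $2f_0a\le1$ and $\lambda\ge\frac12$, we have $0<b\le q$.

***Remark 1*** *For errors uniform on $(-1,1)$, we have $q=\lambda$, $b=1-\lambda$, $\gamma=0$ and $\kappa=\frac12$. Trapezoidal densities have $\gamma=1$. With $\gamma=2$, the density can be differentiable and positive on the whole line.*

**Assumptions H.**

**H1** The set $B$ is compact and convex. Its interior contains the segment $S_0=[-b,b]\times\{0\}$.

**H2** The function $h(x,\cdot)$ is twice continuously differentiable near $B$. On $B$, both $\|\dot h\|$ and $\|\ddot h\|$ are bounded by a function $M=M(x)\ge1$ with $\mathsf EM^{3+\gamma}<\infty$.

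**H3** The matrix $\Sigma=\operatorname{var}z$ is nonsingular. If $h(x,\beta)=h(x,\beta')$ almost surely, then $\beta=\beta'$.

Let $D$ be the interior of the convex hull of the support of $z$. By H3, $D$ contains $\bar z=\mathsf Ez$.

### 3.3 Auxiliary lemmas and normal equations

Fix $0<s_-<q<s_+<a$. For $s\in[s_-,s_+]$, define the excess loss

$$\ell_s(u)=\mathsf E\rho_s(\varepsilon-u)-\mathsf E\rho_s(\varepsilon).$$

**Lemma 1** *Let Assumptions D hold, and write $w=|u|+s-a$.*

*(a) The function $\ell_s$ is even. Its derivative $\ell_s'(u)=-2\mathsf E\psi_s(\varepsilon-u)$ is bounded, jointly continuous in $(s,u)$, and nonnegative for $u\ge0$.*

*(b) Uniformly in $s$ and $u$,*

$$|\ell_s'(u)|\le Cw_+^{\gamma+1},\qquad c\min(1,w_+)^{\gamma+2}\le\ell_s(u)\le Cw_+^{\gamma+2}.$$

*(c) As $w\downarrow0$ and $s\to q$, we have $\ell_s'(a-s+w)/w^{\gamma+1}\to c_\gamma:=2q\kappa/(\gamma+1)$.*

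Proof: See Appendix A. □

The continuous function $J(\beta)=\mathsf E\ell_q(u(x,\beta))$ therefore vanishes exactly on the compact set

$$S=\{\beta\in B:\ |u(x,\beta)|\le b\ \text{almost surely}\}\supseteq S_0 .$$

If $v(x,\delta)$ is essentially unbounded for every $\delta\ne0$, then $S=S_0$.

Let $\mathbb G$ be the $P$-Brownian bridge, that is, the centered Gaussian process with the covariance of $\mathbb G_n$. Put

$$G(\beta)=\mathbb G\rho_q(r(\beta)),\qquad \dot G(\beta)=\mathbb G\big[-2\psi_q(r(\beta))\,\dot h(x,\beta)\big].$$

**Lemma 2** *Under Assumptions D and H, the samples of sizes $n=1,2,\dots$ and the process $\mathbb G$ can be realized on one probability space so that the following statements hold almost surely.*

*(a) $\mathbb G_n\rho_q(r(\beta))\to G(\beta)$ uniformly on $B$, and $G$ has the continuous gradient $\dot G$. If $\beta_n,\beta_n'\to\beta$ and $s_n\to q$, then*

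$$\mathbb G_n\big[\rho_{s_n}(r(\beta_n))-\rho_{s_n}(r(\beta_n'))\big]=\dot G(\beta)^T(\beta_n-\beta_n')+o(\|\beta_n-\beta_n'\|).$$

*(b) $\mathbb G_nI(|r(\beta)|\le s)=O(1)$ uniformly in $\beta$ and $s\in[s_-,s_+]$. If $\operatorname{dist}(\beta_n,S)\to0$, then*

$$s_n(\beta_n)=q+O\big(\operatorname{dist}(\beta_n,S)+n^{-1/2}\big).$$

*(c) If $\hat\beta_n\to\beta\in S_0$, then $\hat s_n=s_n(\hat\beta_n)$ and $\hat u_n=u(x,\hat\beta_n)$ satisfy the limiting normal equations*

$$\sqrt n\,\mathsf E\big[\ell'_{\hat s_n}(\hat u_n)\,\dot h(x,\hat\beta_n)\big]\to-\dot G(\beta). \tag{2}$$

Proof: See Appendix A. □

All almost sure statements below refer to this realization. For the original sequence of estimators, they yield convergence in distribution.

On the segment $S_0$, write $\dot G(m,0)=(W_0(m),W(m))\in\mathbb R\times\mathbb R^p$. Let $X$ be the continuous centered stationary Gaussian process on $[0,1]$ with covariance function $1-3|t|+2|t|^3$. For $0<\Delta\le1$, define

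$$\Pi(\Delta)=2\Pr\Big(\int_0^tX(s)\,ds\ge0\ \text{ for all } t\le\Delta\Big).$$

**Lemma 3** *Let Assumptions D and H hold, and put $\omega^2=\frac43\lambda q^2$.*

*(a) Almost surely, $G$ has a unique minimizer $\beta^*=(m^*,\delta^*)$ on $S$ and a unique minimizer $(m^\circ,0)$ on $S_0$.*

*(b) For each $m$, the Gaussian vector $(W_0(m),W(m))$ is nondegenerate. The vector $W(m^\circ)-\bar zW_0(m^\circ)$ is $N(0,\omega^2\Sigma)$ and is independent of the process $W_0$ and of $m^\circ$.*

*(c) $\Pr(|m^\circ|=b)=\Pi(b/q)$. The function $\Pi$ is nonincreasing, $\Pi(0+)=1$, and*

$$1-\Pi(\Delta)\ \ge\ \frac1\pi\arccos\frac{(1-\Delta)^2(2+\Delta)}{2\sqrt{1-\Delta+\Delta^3/5}}\ >\ 0. \tag{3}$$

Proof: See Appendix A. □

### 3.4 The limit of the estimator

**Theorem 1** *Under Assumptions D and H, almost surely $\hat\beta_n\to\beta^*$ and $J(\hat\beta_n)=O(n^{-1/2})$. Moreover, $\beta^*$ almost surely differs from the true parameter.*

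Proof: Since $\beta^*\in S$, we have $P(|r(\beta^*)|\le q)=\lambda$. By (1) and Lemma 2(b),

$$K_n(\hat\beta_n,q)\le L_n(\hat\beta_n)\le L_n(\beta^*)=K_n(\beta^*,q)+O(n^{-1}).$$

Up to a term that does not depend on $\beta$, $K_n(\beta,q)$ equals $J(\beta)+n^{-1/2}\mathbb G_n\rho_q(r(\beta))$. Lemma 2(a) now gives

$$\sqrt n\,J(\hat\beta_n)+G(\hat\beta_n)\le G(\beta^*)+o(1).$$

Thus $J(\hat\beta_n)=O(n^{-1/2})$, and every limit point of $\hat\beta_n$ lies in $S$ and minimizes $G$ there. By Lemma 3(a), it equals $\beta^*$. Finally, $\beta^*=(0,0)$ would force $W_0(0)=0$, an event of probability zero. □

***Remark 2*** *Čížek (2001, Section 2.1) suggests comparing LTS with least squares as a check of the data. Under uniform errors, least squares is consistent and NLTS is not. The two estimates therefore disagree in large samples that contain no outliers.*

### 3.5 The two rates of convergence

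The rate is decided by the event

$$\mathcal E=\big\{\delta^*=0,\ \ |m^*|=b,\ \ \xi\in D\big\},\qquad\text{where }\ \xi=\frac{W(m^*)}{W_0(m^*)} .$$

**Theorem 2** *Let Assumptions D and H hold, and put $\varrho_n=n^{-1/(2\gamma+2)}$.*

*(a) We have $0<\Pr(\mathcal E)\le\Pi(b/q)<1$. If $S=S_0$ and $D=\mathbb R^p$, then $\Pr(\mathcal E)=\Pi(b/q)$.*

*(b) Almost surely on $\mathcal E$,*

$$\varrho_n^{-1}\hat\delta_n\to\operatorname{sgn}(m^*)\,t^*\ne0,$$

*where $(\tau^*,t^*)\in\mathbb R\times\mathbb R^p$ is the unique solution of*

$$c_\gamma\,\mathsf E\Big[\binom1z(\tau+z^Tt)_+^{\gamma+1}\Big]=|W_0(m^*)|\binom1\xi. \tag{4}$$

*(c) Almost surely outside $\mathcal E$, there is a random $\eta>0$ such that*

$$\liminf_{n\to\infty}\ \sqrt n\,\mathsf E\big[M\,I(M\|\hat\delta_n\|>\eta)\big]>0. \tag{5}$$

*In particular, outside $\mathcal E$ we have $n^{1/(2k-2)}\|\hat\delta_n\|\to\infty$ whenever $k>1$ and $\mathsf EM^k<\infty$. If $M$ is bounded, then $\delta^*\ne0$ outside $\mathcal E$.*

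The value $k=3+\gamma$ is always admissible, so a power of $n$ separates the two regimes. For uniform errors and an envelope $M$ with all moments, the theorem gives

$$\Pr\big(\|\hat\theta_n-\theta^0\|\le n^{-c}\big)\to\Pr(\mathcal E)\in(0,1)\qquad\text{for every }0<c<\tfrac12 .$$

Proof: Write $\beta^+=(b,0)$.

*Part (a).* If $\delta^*=0$, then $m^*=m^\circ$. The upper bound and the case of equality therefore follow from Lemma 3(c).

For positivity we use the support theorem: every sup-norm ball centered at a Cameron–Martin function of a continuous centered Gaussian process has positive probability (Bogachev, 1998, Theorem 3.6.1). Put

$$G_0(\beta)=\operatorname{cov}\big(\rho_q(r(\beta)),\ \varepsilon I(|\varepsilon|\le a)\big).$$

Its gradient $\dot G_0$ is a Cameron–Martin function of $\dot G$. Direct integration over the flat part gives, with $c_*=\frac43f_0q^3$,

$$G_0(\beta)=-c_*\mathsf Eu(x,\beta)\quad\text{on }S,\qquad \dot G_0(\beta^+)=-c_*(1,\bar z).$$

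Since $u\le b$ on $S$, it follows that

$$G_0(\beta)-G_0(\beta^+)=c_*\mathsf E|u(x,\beta)-b|\ge c'\|\beta-\beta^+\|,\qquad\beta\in S,$$

for some $c'>0$. Near $\beta^+$, the inequality holds by Taylor expansion, because $\mathsf E|\nu+z^T\delta|$ is a norm in $(\nu,\delta)$. Elsewhere it holds by H3 and compactness.

Suppose now that $\sup_B\|\dot G-\dot G_0\|$ is sufficiently small. Then $\beta^*=\beta^+$, and $\xi$ is close to $\bar z\in D$, so $\mathcal E$ occurs. Hence $\Pr(\mathcal E)>0$.

*Null events.* The solutions of (4) are the minimizers of $Q(\tau,t)-|W_0(m^*)|(\tau+\xi^Tt)$, where

$$Q(\tau,t)=\frac{c_\gamma}{\gamma+2}\,\mathsf E(\tau+z^Tt)_+^{\gamma+2}.$$

They form the subdifferential of the convex conjugate of $Q$ at the right-hand side of (4). This set has at most one element for Lebesgue almost every right-hand side (Rockafellar, 1970, Theorems 23.5, 25.1 and 25.5). The boundary of $D$ is also a Lebesgue null set.

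By Lemma 3(b), we may therefore assume the following whenever $\delta^*=0$ and $|m^*|=b$:

- $W_0(m^*)\neq0$;
- $\xi\notin\partial D\cup\{\bar z\}$;
- equation (4) has at most one solution.

In the boundary cases we treat $m^*=b$. Since $\ell_s$ is even, the case $m^*=-b$ is the same with $u$ replaced by $-u$, which produces the sign in (b). At $m^*=b$, minimality on $S_0$ gives $W_0(b)<0$. Consequently,

$$-\dot G(\beta^+)=|W_0(b)|\,(1,\xi). \tag{6}$$

*Part (b).* We first show that $R_n=\|\hat\beta_n-\beta^+\|$ is $O(\varrho_n)$. By Theorem 1, $R_n\to0$. Suppose that, along a subsequence,

$$R_n/\varrho_n\to\infty,\qquad(\hat\beta_n-\beta^+)/R_n\to(\nu,t).$$

Let $s_n^+=s_n(\beta^+)$, which is $q+O(n^{-1/2})$ by Lemma 2(b). By (1) and Lemma 2(a),

$$\begin{aligned}
0&\ge L_n(\hat\beta_n)-L_n(\beta^+)\ge K_n(\hat\beta_n,s_n^+)-K_n(\beta^+,s_n^+)\\
&=\mathsf E\ell_{s_n^+}(\hat u_n)-\ell_{s_n^+}(b)+n^{-1/2}R_n\big\{\dot G(\beta^+)^T(\nu,t)+o(1)\big\}.
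\end{aligned}$$

By Lemma 1(b), $\ell_{s_n^+}(b)=O(n^{-1})=o(n^{-1/2}R_n)$. Together with (6), this gives

$$\sqrt n\,R_n^{-1}\,\mathsf E\ell_{s_n^+}(\hat u_n)\le|W_0(b)|\,(\nu+\xi^Tt)+o(1). \tag{7}$$

For each fixed $x$, we have $(\hat u_n+s_n^+-a)/R_n\to\nu+z^Tt$. Lemma 1(b) and Fatou's lemma yield

$$\liminf R_n^{-\gamma-2}\,\mathsf E\ell_{s_n^+}(\hat u_n)\ge c\,\mathsf E(\nu+z^Tt)_+^{\gamma+2}.$$

Since $\sqrt nR_n^{\gamma+1}\to\infty$, inequality (7) forces $\nu+z^Tt\le0$ almost surely. As $(\nu,t)\ne0$ and $\xi$ lies in the open set $D$, it follows that $\nu+\xi^Tt<0$. This contradicts (7), whose left-hand side is nonnegative. Hence $R_n=O(\varrho_n)$.

By Lemma 2(b), $\hat s_n-q=O(\varrho_n)$ as well. The sequences

$$\tau_n=(\hat m_n+\hat s_n-a)/\varrho_n,\qquad t_n=\hat\delta_n/\varrho_n$$

are therefore bounded. Take a subsequence along which they converge to $(\tau,t)$. Since $\sqrt n=\varrho_n^{-\gamma-1}$, Lemma 1 gives, for each $x$,

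$$\sqrt n\,\ell'_{\hat s_n}(\hat u_n)\,\dot h(x,\hat\beta_n)\to c_\gamma(\tau+z^Tt)_+^{\gamma+1}(1,z).$$

The left-hand side is dominated by $CM^{\gamma+2}$. By (2) and (6), the pair $(\tau,t)$ solves (4). The solution is unique, so the whole sequence converges. Finally, $t^*=0$ would imply $\xi=\bar z$, which we have excluded.

*Part (c).* Outside $\mathcal E$ there are three cases.

1. *$\delta^*\neq0$.* Since $M\ge1$, (5) holds for any $0<\eta<\|\delta^*\|$.

2. *$\delta^*=0$ and $|m^*|<b$.* Here $m^*=m^\circ$ and $W_0(m^*)=0$, so $W(m^*)\neq0$ almost surely by Lemma 3(b). Put $\eta=(b-|m^*|)/2$. For large $n$, $\ell'_{\hat s_n}(\hat u_n)$ vanishes wherever $M\|\hat\delta_n\|\le\eta$. As $\ell_s'$ is bounded, (2) implies (5).

3. *$\delta^*=0$, $m^*=b$ and $\xi\notin\bar D$.* Choose $0<\eta<\min\{b,\operatorname{dist}(\xi,\bar D)\}$. Suppose that the expression in (5) tends to zero along a subsequence, and put

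   $$w_n=\sqrt n\,\ell'_{\hat s_n}(\hat u_n)\,I(M\|\hat\delta_n\|\le\eta).$$

   On the set in the indicator, $\hat u_n\ge\hat m_n-\eta>0$ for large $n$, so $w_n\ge0$. By (2) and (6), along the subsequence,

   $$\mathsf Ew_n\to|W_0(b)|>0,\qquad \mathsf E[w_n\dot g(x,\hat\theta_n)]/\mathsf Ew_n\to\xi.$$

   Wherever $w_n>0$, we have $\|\dot g(x,\hat\theta_n)-z\|\le\eta$. Also $\mathsf E[w_nz]/\mathsf Ew_n\in\bar D$. Hence $\operatorname{dist}(\xi,\bar D)\le\eta$, a contradiction.

This proves (5). If $\mathsf EM^k<\infty$, then $\mathsf E[MI(M>K)]=o(K^{1-k})$ as $K\to\infty$. So (5) rules out any subsequence with $\|\hat\delta_n\|=O(n^{-1/(2k-2)})$. If $M$ is bounded, (5) rules out $\hat\delta_n\to0$. □

***Remark 3*** *For uniform errors, $b/q=(1-\lambda)/\lambda$. By (3), the slow regime has probability at least $0.5$, $0.28$ and $0.15$ for $\lambda=0.5$, $0.75$ and $0.9$, respectively. These bounds hold for every model and design satisfying Assumptions H.*

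### 3.6 Exact slow rates

Theorem 2 bounds the error from below in the slow regime. We now find its exact size in three models. In the two linear ones, put $U=-W(m^*)/\|W(m^*)\|$.

**Theorem 3** *Let Assumptions D and H1 hold.*

*(a) Let $g(x,\theta)=x^T\theta$ with $x\sim N(0,I_p)$. Then $\mathcal E=\{|m^*|=b\}$ up to a null set, and $\Pr(\mathcal E)=\Pi(b/q)$. The vector $U$ is uniform on the unit sphere and independent of $m^*$. Almost surely outside $\mathcal E$,*

$$\sqrt{\log n}\;\hat\delta_n\to(b-|m^*|)\,U .$$

*(b) Let $g(x,\theta)=x^T\theta$ with $x$ spherically symmetric. Suppose that a coordinate $\zeta$ of $x$ satisfies $P(\zeta>t)\sim At^{-\alpha}$, where $A>0$ and $\alpha>3+\gamma$. Then $\mathcal E$ and $U$ are as in (a). Almost surely outside $\mathcal E$,*

$$n^{1/(2\alpha-2)}\,\hat\delta_n\to\Big(\frac{\|W(m^*)\|}{\Lambda(m^*)}\Big)^{1/(\alpha-1)}U,\qquad \Lambda(m)=A\alpha\int_{\mathbb R}\frac{|\ell_q'(m+y)|}{|y|^{\alpha}}\,dy .$$

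*(c) Let $g(x,\theta)=e^{\theta x}$ with $x\sim N(0,1)$ and $\theta>0$ throughout $B$. Almost surely outside $\mathcal E$,*

$$|\hat\delta_n|=\exp\big\{-(\theta^0+o(1))\sqrt{\log n}\,\big\}.$$

Proof: In all three models, H2 and H3 hold and $S=S_0$. Thus $d_n=\|\hat\delta_n\|\to0$.

In (a) and (b), we have $D=\mathbb R^p$, $\bar z=0$, and $\Sigma$ is a multiple of the identity. The claims about $\mathcal E$ and $U$ follow from Lemma 3.

Now let $|m^*|<b$, and let $\zeta$ denote a coordinate of $x$ in both models. By (5), $d_n>0$ for large $n$. By spherical symmetry, the slope part of (2) reads

$$\sqrt n\,\Gamma_n\,\hat\delta_n/d_n\to-W(m^*),\qquad\text{where }\ \Gamma_n=\mathsf E\big[\zeta\,\ell'_{\hat s_n}(\hat m_n+d_n\zeta)\big].$$

For large $n$ we have $|\hat m_n|<a-\hat s_n$, so the integrand of $\Gamma_n$ is nonnegative by Lemma 1. Therefore

$$\hat\delta_n/d_n\to U,\qquad\sqrt n\,\Gamma_n\to\|W(m^*)\|>0. \tag{8}$$

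*Part (a).* The integrand of $\Gamma_n$ is at most $C|\zeta|$, and it vanishes unless $d_n|\zeta|>a-\hat s_n-|\hat m_n|$. On the other hand, for each small $\eta>0$ and all large $n$, $|\ell'_{\hat s_n}(u)|$ is bounded away from zero on $b+\eta\le|u|\le b+2\eta$. Normal tail estimates, followed by $\eta\downarrow0$, give

$$d_n^2\log\Gamma_n\to-\tfrac12(b-|m^*|)^2 .$$

By (8), $\log\Gamma_n=-\frac12\log n+O(1)$. Hence $d_n^2\log n\to(b-|m^*|)^2$.

*Part (b).* Write $d_n^{1-\alpha}\Gamma_n=d_n^{-\alpha}\,\mathsf Ek_n(d_n\zeta)$, where $k_n(y)=y\,\ell'_{\hat s_n}(\hat m_n+y)$. For large $n$, the functions $k_n$ vanish on a fixed neighborhood of zero and are bounded by $C|y|$. They converge locally uniformly to $|y\,\ell_q'(m^*+y)|$.

The measures $d_n^{-\alpha}P(d_n\zeta\in dy)$ converge vaguely on $\mathbb R\setminus\{0\}$ to $A\alpha|y|^{-\alpha-1}dy$. The region $|y|>K$ contributes $O(K^{1-\alpha})$, uniformly in $n$. Hence $d_n^{1-\alpha}\Gamma_n\to\Lambda(m^*)\in(0,\infty)$, and (8) completes the proof.

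*Part (c).* When $\delta^*=0$, the proof of (5) uses the derivative bounds only between $\theta^0$ and $\hat\theta_n$. For any $\vartheta>\theta^0$, we may thus take $M=Ce^{\vartheta|x|}$ in (5). For this envelope,

$$\log\mathsf E[MI(M>K)]\sim-(\log K)^2/(2\vartheta^2)\qquad\text{as }K\to\infty.$$

It follows that $\log(1/d_n)\le(\vartheta+o(1))\sqrt{\log n}$.

Conversely, $|v(x,\hat\delta_n)|\ge d_ne^{\theta^0x}/2$ for $x\ge1$ and $d_n\le1$. By Lemma 1(b), for large $n$,

$$J(\hat\beta_n)\ge c\,P\big(|v(x,\hat\delta_n)|\ge2b+2\big)\ge c\,P\big(\theta^0x\ge\log(1/d_n)+C\big).$$

Theorem 1 gives $J(\hat\beta_n)=O(n^{-1/2})$. Hence $\log(1/d_n)\ge(\theta^0+o(1))\sqrt{\log n}$. Letting $\vartheta\downarrow\theta^0$ completes the proof. □

***Remark 4*** *In model (a) with uniform errors, the fast limit is also explicit. Let $\Phi$ be the standard normal distribution function and $k=\tau/\|t\|$. Then*

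$$\mathsf E(\tau+x^Tt)_+=\|t\|\{k\Phi(k)+\Phi'(k)\},\qquad \mathsf E\,x(\tau+x^Tt)_+=t\,\Phi(k).$$

*So on $\mathcal E$, equation (4) gives*

$$\sqrt n\,\hat\delta_n\to-\frac{W(m^*)}{\lambda\,\Phi(k)},\qquad\text{where }\ k+\frac{\Phi'(k)}{\Phi(k)}=\frac{|W_0(m^*)|}{\|W(m^*)\|}.$$

If the intercept is removed from model (a), the window cannot reach an edge, and only the slow regime remains.

**Corollary 1** *Let $y_i=x_i^T\theta^0+\varepsilon_i$ with $x_i\sim N(0,I_p)$, and let Assumptions D hold. Suppose that $L_n$ is minimized over a compact convex neighborhood of $\theta^0$. Then $\sqrt{\log n}\,(\hat\theta_n-\theta^0)$ converges in distribution to the uniform law on the sphere of radius $b$.*

Proof: Lemma 2 and the convergence argument of Theorem 1 remain valid with $m$ fixed at zero. Now $S=\{0\}$, so $\hat\delta_n\to0$. Equation (2) holds with limit $-W(0)\sim N(0,\omega^2I_p)$. The proof of Theorem 3(a) then applies with $\hat m_n=m^*=0$. □

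***Remark 5*** *In Corollary 1, the errors may be given a positive differentiable density with all moments. The parameter is identified, since the population trimmed objective exceeds its value at $\theta^0$ by at least $J(\theta)>0$ for $\theta\ne\theta^0$. Smoothness, moments and identification therefore do not imply $\sqrt n$-consistency. Theorem 3 of Čížek (2001) needs the condition $C_\lambda\neq0$ that is imposed in Theorem 4 of that paper.*

## 4 Conclusion

Under Assumptions D and H, the constant $C_\lambda$ vanishes and NLTS has a random limit. The order of the error in $\hat\theta_n$ is random as well. The fast order is set by the edge of the error density, and the slow order by the tails of the derivatives of the regression function. Both occur with positive limiting probability.

The results concern the exact minimizer. They do not cover the borderline case $q=a$, or densities that have $C_\lambda=0$ without being symmetric and unimodal. I have not found a closed form for $\Pi$.

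## A Proofs of lemmas

**Proof of Lemma 1.** Differentiation under the expectation gives

$$\ell_s'(u)=-2\mathsf E\psi_s(\varepsilon-u)=2\int_0^st\,\{f(u-t)-f(u+t)\}\,dt .$$

This function is odd, jointly continuous and bounded by $2s$. It is nonnegative for $u\ge0$, because then $|u-t|\le u+t$. It vanishes if $|u|+s\le a$. For $u=a-s+w$ with $0<w<s_-$, it equals

$$2\int_0^w(s-w+y)\{f_0-f(a+y)\}\,dy=\frac{2s\kappa}{\gamma+1}\,w^{\gamma+1}(1+o(1))$$

as $w\downarrow0$, uniformly in $s$. This proves (a) and (c). Part (b) follows by integration, using that $\ell_s'$ is bounded and that $\ell_s$ is nondecreasing on $[0,\infty)$. □

**Proof of Lemma 2.** Let $\mathcal F$ consist of the following functions, indexed by $(\beta,s)\in B\times[s_-,s_+]$, with $r=r(\beta)$:

$$\rho_s(r),\qquad\psi_s(r)\,\dot h_j(x,\beta),\qquad I(|r|\le s),\qquad MI(|r|\le s),\qquad MI(|r|<s).$$

If $(\beta,s)$ moves by at most $\eta\le1$, each of them changes by at most

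$$CM\big\{\min(1,\eta M)+I(\,||r|-s|\le2\eta M)\big\}.$$

Since $f$ is bounded, the second moment of this bound is at most $C\eta\,\mathsf EM^3$. The $L_2$ bracketing numbers of $\mathcal F$ are thus polynomial, so $\mathcal F$ is a Donsker class (van der Vaart and Wellner, 1996, Theorem 2.5.6). The limit $\mathbb G$ is uniformly continuous in the $L_2$ semimetric, and hence continuous in $(\beta,s)$.

By the almost sure representation theorem (ibid., Theorem 1.10.4 and Addendum 1.10.5), the samples can be realized so that $\sup_{\mathcal F}|\mathbb G_n-\mathbb G|\to0$ almost surely.

(a) Put $\beta_t=\beta'+t(\beta-\beta')$. The function $t\mapsto\rho_s(r(\beta_t))$ is Lipschitz. Also, the derivative of $r(\beta_t)$ vanishes almost everywhere on the set $\{t:|r(\beta_t)|=s\}$. Therefore

$$\rho_s(r(\beta))-\rho_s(r(\beta'))=\int_0^1-2\psi_s(r(\beta_t))\,\dot h(x,\beta_t)^T(\beta-\beta')\,dt .$$

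Apply $\mathbb G_n$ to this identity. Uniform convergence and the continuity of $\mathbb G$ give all the claims.

(b) The first claim follows from uniform convergence. For the second, let $F_\beta(s)=P(|r(\beta)|\le s)$ and take $\beta'\in S$. Then $F_{\beta'}(q)=\lambda$. Moreover, $F_{\beta'}$ has density at least $f_0$ on $[s_-,s_+]$, because $||u|-s|<a$ whenever $|u|\le b$. We also have

$$\sup_s|F_\beta(s)-F_{\beta'}(s)|\le2f_0\,\mathsf EM\,\|\beta-\beta'\|.$$

The empirical version of $F_\beta$ differs from $F_\beta$ by $O(n^{-1/2})$, uniformly on $B\times[s_-,s_+]$. Since $s_n(\beta)$ is its quantile of order $h_n/n=\lambda+O(n^{-1})$, the claim follows.

(c) For large $n$, $\hat\beta_n$ is interior to $B$, and $\hat s_n\to q$ by (b). Let $A_n$ index $h_n$ smallest squared residuals at $\hat\beta_n$. Then $\hat\beta_n$ also minimizes $\sum_{i\in A_n}r_i^2(\beta)$, so

$$\sum_{i\in A_n}r_i(\hat\beta_n)\,\dot h(x_i,\hat\beta_n)=0 .$$

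The set $A_n$ differs from $\{i:|r_i(\hat\beta_n)|\le\hat s_n\}$ only through ties. Hence

$$\big\|P_n\big[\psi_{\hat s_n}(r(\hat\beta_n))\,\dot h(x,\hat\beta_n)\big]\big\|\le s_+\sup_{\beta,s}P_n\big[MI(|r(\beta)|=s)\big].$$

The function $MI(|r(\beta)|=s)$ is the difference of two members of $\mathcal F$ at $L_2$ distance zero. Both $P$ and $\mathbb G$ agree on these two members, so the supremum is $o(n^{-1/2})$.

Now write $P_n=P+n^{-1/2}\mathbb G_n$ and multiply by $-2\sqrt n$. By Lemma 1(a), the $P$ term is the left-hand side of (2). The $\mathbb G_n$ term tends to $\dot G(\beta)$. □

**Proof of Lemma 3.** (a) A continuous Gaussian process on a compact metric space almost surely has a unique minimizer, provided that all its increments between distinct points have positive variance (Kim and Pollard, 1990, Lemma 2.6).

For $\beta,\beta'\in S$, write $u$ and $u'$ for the corresponding values of $u(x,\cdot)$. The variance of $G(\beta)-G(\beta')$ is

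$$\mathsf E\{\rho_q(\varepsilon-u)-\rho_q(\varepsilon-u')\}^2 .$$

If $u\ne u'$, the two functions of $\varepsilon$ differ near the point $u\in(-a,a)$. By H3, the variance is thus positive for $\beta\ne\beta'$.

(b) For $m,m'\in[-b,b]$, put $d=|m-m'|\le2q$ and $t=d/(2q)$. Then $\mathsf E\psi_q(\varepsilon-m)=0$, and

$$4\,\mathsf E\big[\psi_q(\varepsilon-m)\psi_q(\varepsilon-m')\big]=4f_0\int_{d-q}^qe(e-d)\,de=\omega^2(1-3t+2t^3).$$

The covariance of $\dot G(m,0)$ and $\dot G(m',0)$ is this number times the nonsingular matrix $\mathsf E[(1,z)(1,z)^T]$. Hence the process $W-\bar zW_0$ is independent of $W_0$ and has $N(0,\omega^2\Sigma)$ marginals. Since

$$G(m,0)-G(-b,0)=\int_{-b}^mW_0(s)\,ds,$$

the point $m^\circ$ is a function of $W_0$. This proves (b).

(c) On $0\le t\le b/q$, the process $W_0(-b+2qt)$ has the law of $\omega X(t)$. So $\Pr(m^\circ=-b)=\frac12\Pi(b/q)$. Reversing time and sign gives the same probability for $m^\circ=b$. Monotonicity of $\Pi$ is immediate, and $\Pi(0+)=1$ follows from the continuity of $X$.

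Finally, let $Y=\int_0^\Delta X(s)\,ds$. Then

$$\Pi(\Delta)\le2\Pr\big(X(0)\ge0,\ Y\ge0\big)=1-\frac1\pi\arccos\operatorname{corr}(X(0),Y).$$

Integrating the covariance function gives

$$\operatorname{cov}(X(0),Y)=\tfrac12\Delta(1-\Delta)^2(2+\Delta),\qquad\operatorname{var}Y=\Delta^2(1-\Delta+\Delta^3/5).$$

The correlation is therefore the ratio in (3). It is at most $\sqrt{1-\Delta}$, which is less than one. □
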